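\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hmargin=1in,vmargin=.75in]{geometry}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}

\begin{document}
\title{\bf A sharp worst-case guarantee for SyncRank on every graph}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
SyncRank encodes pairwise comparisons as phases and solves a semidefinite relaxation (SDP). We study this relaxation on arbitrary comparison graphs, with no probabilistic assumption on the data. It has a unique rank-one solution for every weighting of the comparisons if and only if the angles can be chosen so that their sum around every cycle lies in $(-\pi,\pi)$. The same condition characterizes the phase patterns of Hermitian matrices that obey the Perron--Frobenius theorem. The constant $\pi$ is also the computational threshold: synchronization takes polynomial time when the cycle sums are at most $\pi$, and is NP-hard when they may reach $\pi+n^{-k}$. For fixed weights we prove a second guarantee, which extends to rotations in any dimension. On an unweighted graph with $n$ vertices and spectral gap $\lambda$, the relaxation is exact under adversarial errors of order $\sqrt\lambda/\log n$. The previous general bound was of order $\lambda/\sqrt n$. The new one is optimal, including the logarithm.
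\end{abstract}

\section{Introduction}

A ranking must often be inferred from comparisons that nobody designed. Some pairs meet many times and most never meet. Some results deserve more weight than others, and errors can be systematic. SyncRank \cite{Cuc} handles such data by turning each comparison into an angle, placing the items on a circle so as to match these angles, and reading off their order. The placement step is the nonconvex problem of angular synchronization \cite{Singer}, which is attacked through an SDP relaxation.

Rao \cite{Rao} transfers to SyncRank the theorem of Zhong and Boumal \cite{ZB}: when all pairs are observed under independent Gaussian noise of level $\sigma\le c\sqrt{n/\log n}$, the relaxation has a unique rank-one solution. The motivation in \cite{Rao} is wider. It includes sparse graphs, comparisons of unequal reliability, win/loss records and adversarial outliers, and the Gaussian model covers none of these. We ask what can be guaranteed for such data, and prove three results.

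First, we characterize the measurements for which the relaxation is exact however the comparisons are weighted. The criterion is that the angles add up to less than half a turn around every cycle. It involves no spectral gap. It implies that, with any angular scale below $\pi/n$, the relaxation is exact on \emph{every} win/loss record. Second, the synchronization problem becomes NP-hard immediately above half a turn. Unless $\mathrm P=\mathrm{NP}$, no efficient algorithm has a better threshold than the SDP. Third, for a given weighted graph we bound the tolerable adversarial noise in terms of electrical flows and mixing. This gives the optimal dependence on the spectral gap and the number of items.

\subsection{Related Works}

Under random noise on the complete graph, exactness was proved by Bandeira, Boumal and Singer \cite{BBS} and sharpened in \cite{ZB}. Spectral ranking under random outliers is analyzed in \cite{ACT,ZL}. Error bounds for synchronization on weighted graphs appear in \cite{FKM}.

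One line of deterministic results restricts the graph or the signs of the data. It covers nonnegative matrices \cite{KK}, trees \cite{BGCL}, and weakly cyclic and related graphs under sign conditions \cite{SL}. The closest predecessor of our first theorem is Boumal's result for a single cycle \cite[Theorem A.1]{Bou}: the relaxation is exact if the product of the measurements has no eigenvalue $-1$. For phases, we find the corresponding necessary and sufficient condition on all graphs.

A second line allows any graph and treats the noise as a perturbation. Rosen et al.\ \cite{RCBL} show that some positive noise level is tolerated. Eriksson et al.\ \cite{EOKC} certify a computed stationary point when its residuals are small, of order $\lambda$ on a regular graph. McRae and Boumal \cite{MB} give an explicit condition on the noise itself. On a regular graph it permits worst-case entrywise errors of order $\lambda/\sqrt n$, and it is the best general bound of this kind that we know.

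Complex Perron--Frobenius theorems based on cone contraction \cite{Rugh} impose conditions on the moduli of the entries as well as on their phases. Colin de Verdi\`ere \cite{CdV} studies the largest ground-state multiplicity when the phases are free to vary. Here the phases are fixed and the moduli are free.

Several of our tools are classical. Lemma~\ref{lem:pot} is the shortest-path criterion for difference constraints, and Lemma~\ref{lem:cycle} refines a cyclic inequality of Lenhard \cite{Len}. The reduction to three paths in Lemma~\ref{lem:theta} is familiar from signed graphs \cite{Zas}. Section~\ref{sec:fixed} is modeled on the theory of harmonic maps with small range \cite{JK}, and uses the entropy method for heat kernel gradients \cite{BDKY}. The test directions for Corollary~\ref{cor:local} follow \cite{MB}.

\section{Theorem}

\subsection{Ranking Data Model}

Let $G$ be a connected simple graph on $n\ge3$ items. Each edge carries a \textbf{measurement} $H_{ij}=\overline{H_{ji}}$ of modulus one and a \textbf{weight} $w_{ij}=w_{ji}\ge0$. We always require the edges of positive weight to connect all the items. Put $C_{ij}=w_{ij}H_{ij}$ on edges, and $C_{ij}=w_{ij}=0$ elsewhere. SyncRank obtains $H_{ij}=e^{\ii\Theta_{ij}}$ from raw comparisons through $\Theta_{ij}=\pi C^{\rm raw}_{ij}/(n-1)$. The synchronization problem and its relaxation are
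\begin{align}
&\text{maximize}\quad x^*Cx &&\text{subject to}\quad |x_1|=\dots=|x_n|=1,\label{eq:P}\\
&\text{maximize}\quad \Tr(CX) &&\text{subject to}\quad X\succeq0,\ \ X_{11}=\dots=X_{nn}=1.\label{eq:SDP}
\end{align}
The relaxation is \textbf{exact} if it has a unique solution and this solution has the form $\hat x\hat x^*$.

\textbf{Holonomy.} A lift of $H$ is a choice of real angles $\Theta_{ij}=-\Theta_{ji}$ with $H_{ij}=e^{\ii\Theta_{ij}}$. Write $\Theta(\gamma)$ for their sum along an oriented simple cycle $\gamma$, and define
\[
\kappa=\min_{\text{lifts }\Theta}\ \max_{\gamma}|\Theta(\gamma)|,
\]
with $\kappa=0$ on a tree. The possible values form a discrete set, so the minimum is attained. True angle differences cancel around a cycle, so $\kappa$ depends only on the errors.

\textbf{Rotations.} For the third theorem we also allow $H_{ij}=H_{ji}^*\in U(d)$. Then $C$ is a block matrix and the constraints in \eqref{eq:SDP} become $X_{ii}=I_d$. Exactness means that the solution is unique and has blocks $\hat Z_i\hat Z_j^*$ with $\hat Z_i\in U(d)$. Ranking is the case $d=1$. Throughout, $\|\cdot\|$ is the Frobenius norm.

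\textbf{Noise level.} Let $w_i=\sum_jw_{ij}$ and $P_{ij}=w_{ij}/w_i$. Let $\mu$ be the stationary law of $P$, and let $\lambda=1-\lambda_2(P)$ be its spectral gap. The mixing time $T$ is the first time at which every row of $P_t=e^{t(P-I)}$ is within $1/4$ of $\mu$ in total variation. Let $I^{uv}$ be the unit electrical current from $u$ to $v$ for the conductances $w$. Given a ground truth $Z_1,\dots,Z_n\in U(d)$, put $\varepsilon_{ij}=\|H_{ij}-Z_iZ_j^*\|$ and
\begin{equation}\label{eq:rho}
\delta^2=\max_i\sum_jP_{ij}\varepsilon_{ij}^2,\qquad
B=\max_{u,v}\sum_{\{i,j\}}|I^{uv}_{ij}|\,\varepsilon_{ij},\qquad
\rho=B+\delta\sqrt T .
\end{equation}
Thus $\delta$ is the largest root-mean-square error at an item. By Lemma~\ref{lem:walk}, $B$ is the worst-case error of linear least squares when the edge errors are bounded by $\varepsilon_{ij}$.

\subsection{Main result}

An exact relaxation has \textbf{growth} $\nu>0$ if every feasible $X$ satisfies
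\begin{equation}\label{eq:growth}
\hat x^*C\hat x-\Tr(CX)\ \ge\ \nu\sum_{i,j}w_{ij}\bigl(1-\re(\overline{\hat x_i}X_{ij}\hat x_j)\bigr).
\end{equation}
Noiseless data give equality with $\nu=1$.

\begin{theorem}[Half-Turn Theorem]\label{thm:main}
For phase measurements on any connected graph, the following are equivalent.
\begin{enumerate}
\item[(a)] $\kappa<\pi$.
\item[(b)] The relaxation is exact for every choice of weights.
\item[(c)] For every choice of weights and every real diagonal $D$, the largest eigenvalue of $C-D$ is simple.
\end{enumerate}
When they hold, the eigenvector in (c) has no zero entry, and the relaxation has growth $1-\kappa/\pi$.

Under the weaker condition $\kappa\le\pi$, every feasible $X$ admits a unit-modulus vector $x$ with
\begin{equation}\label{eq:dom}
\re(\overline{H_{ij}}\,x_i\overline{x_j})\ge\re(\overline{H_{ij}}X_{ij})\quad\text{on every edge.}
\end{equation}
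In particular, \eqref{eq:P} and \eqref{eq:SDP} then have the same value.
\end{theorem}

Since \eqref{eq:dom} holds edge by edge, there is also no relaxation gap for any other loss that is nondecreasing in the residuals, such as the least unsquared deviations of \cite{WS}. The same is true with hard upper bounds on selected residuals.

\begin{theorem}[Computational Threshold]\label{thm:hard}
If $\kappa\le\pi$, the value of \eqref{eq:P} can be computed to within $\epsilon$ in time polynomial in the input size and $\log(1/\epsilon)$. For every fixed integer $k\ge1$, it is NP-hard to compute this value to within $1$ when $\kappa\le\pi+n^{-k}$, even if the entries of $C$ are Gaussian integers of polynomial magnitude.
\end{theorem}

Theorem~\ref{thm:main} accounts for the least favorable weights. A given network may tolerate much more noise.

\begin{theorem}[Exactness for Fixed Weights]\label{thm:fixed}
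Let $d\ge1$. On any weighted graph, if $\rho\le1/40$, then the relaxation is exact and
\[
\max_{i,j}\|\hat Z_i\hat Z_j^*-Z_iZ_j^*\|\le6\rho .
\]
For $d=1$ it has growth $1/8$. On unweighted graphs, $\rho=O(\delta\min\{T,\sqrt{T\log n}\})$. In particular, there is an absolute constant $c_0>0$ such that the relaxation on an unweighted graph is exact whenever
\begin{equation}\label{eq:gapcond}
\delta\le c_0\frac{\sqrt\lambda}{\log n}.
\end{equation}
\end{theorem}

For real data the unique solution is real, so the theorem also covers the usual relaxation for orthogonal synchronization. It allows \textbf{outliers}. Suppose that $d=1$, that at most a fraction $\eta$ of each item's comparisons is arbitrary, and that the other errors are at most $\varepsilon$. Then $\delta^2\le\varepsilon^2+4\eta$.

Exactness concerns the optimization problem. To recover the true order, the angles must also be accurate compared with their spacing $\pi/(n-1)$.

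\begin{corollary}[Ranking]\label{cor:rank}
\leavevmode
\begin{enumerate}
\item[(i)] Encode wins and losses by $\Theta_{ij}=\pm\alpha$. If $0<\alpha<\pi/n$, the relaxation is exact for every graph, all weights and all outcomes. For $\alpha=\pi/(n-1)$ it is exact provided that no directed cycle of wins has length $n-1$ or $n$.
\item[(ii)] Let $r$ be a permutation of $1,\dots,n$, let $Z_i=e^{\ii\pi r_i/(n-1)}$, and suppose $\rho\le1/40$. The procedure of Section~\ref{sec:steps} correctly orders every pair with $|r_i-r_j|>2(n-1)\rho$. It returns the true ranking if $\rho<1/(2n-2)$.
\end{enumerate}
\end{corollary}

\begin{corollary}[Local Search]\label{cor:local}
Let $d=1$, and maximize $\Tr(CYY^*)$ over $Y\in\mathbb C^{n\times p}$ with unit rows. Every second-order critical point satisfies $YY^*=\hat x\hat x^*$ if either $\kappa<\pi$ and $p>1+2\pi/(\pi-\kappa)$, or $\rho\le1/40$ and $p\ge18$.
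\end{corollary}

\subsection{Steps}\label{sec:steps}

The guarantees apply to the following form of SyncRank.
\begin{enumerate}
\item \textbf{Angular Embedding}: Form $C$ from the comparisons and their weights.
\item \textbf{Group Synchronization}: Solve \eqref{eq:SDP}, directly or through the factorization in Corollary~\ref{cor:local}, to obtain $\hat x$. There is no need to compute $\kappa$ or $\rho$.
\item \textbf{Rank Extraction}: Cut the circle in the largest gap between the points $\hat x_i$, and sort the items by angle.
\end{enumerate}

\subsection{Instance-Level Verification}

Consider an unweighted $n$-cycle on which each item beats the next, with $\Theta_{i,i+1}=\kappa/n$ and $0<\kappa\le\pi$. The all-ones vector is optimal. Its dual certificate $S=2\cos(\kappa/n)I-C$ has eigenvalues
\[
2\cos\frac\kappa n-2\cos\frac{\kappa-2\pi m}{n},\qquad m=0,\dots,n-1 .
\]
Two of our constants are visible in this example.

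1) \textbf{Optimal Growth}: For $m=1$, the ratio to the Laplacian eigenvalue $2-2\cos(2\pi/n)$ tends to $1-\kappa/\pi$. The growth in Theorem~\ref{thm:main} therefore cannot be improved.

2) \textbf{Optimal Scale}: At $\kappa=\pi$ the Fourier mode $m=1$ is a second solution. So Corollary~\ref{cor:rank}(i) fails at $\alpha=\pi/n$.

\section{Performance at the Noise Threshold}

\subsection{Comparison across Graphs}

Angular errors of size $\pi/\diam G$ can erase all information about the relative phase of two items. Indeed, let $u$ be an endpoint of a diameter. The data $H\equiv1$ are then compatible with $Z_i=\exp(\ii\alpha\dist(u,i)/\diam G)$ for every $|\alpha|\le\pi$. The table compares the orders of the worst-case entrywise errors covered by each bound with this limit.

\begin{center}
\begin{tabular}{lccc}
\hline
Graph & $\lambda/\sqrt n$ & Theorem~\ref{thm:fixed} & $1/\diam G$\\
\hline
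Bounded-degree expander & $n^{-1/2}$ & $1/\log n$ & $1/\log n$\\
Three-dimensional torus & $n^{-7/6}$ & $n^{-1/3}/\sqrt{\log n}$ & $n^{-1/3}$\\
Two-dimensional torus & $n^{-3/2}$ & $n^{-1/2}/\sqrt{\log n}$ & $n^{-1/2}$\\
\hline
\end{tabular}
\end{center}

Every vertex-transitive graph of bounded degree has $1/\lambda=O((\diam G)^2)$ \cite[Chapter 13]{LP}. On all such graphs, \eqref{eq:gapcond} is within a factor $O(\log n)$ of the limit.

\subsection{Optimality of the Scaling}

Both the square root and the logarithm in \eqref{eq:gapcond} are needed.

\begin{proposition}
For arbitrarily large $N$ and every $2\le k\le N$, there is an unweighted graph with $n\asymp kN$ and $\lambda\asymp k^{-2}$, together with phase measurements whose errors are all $O(\sqrt\lambda/\log n)$, for which the relaxation is not exact.
\end{proposition}

\begin{proof}
There are arbitrarily large $6$-regular graphs on $N$ vertices with spectral gap bounded below and girth at least $c\log N$ \cite{LPS}. Form $G$ by replacing every edge with a path of $k$ edges. For $0<t<\pi/k$, interpolation by sinusoids along these paths matches the eigenvalues $\cos t$ of the new walk with the eigenvalues $\cos kt$ of the old one. Hence $\lambda\asymp k^{-2}$. The new girth is $g\ge ck\log N$.

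Choose an edge $e=uv$ that lies on a cycle and has $\deg v=2$. Put
\[
\xi_i=\pi\min\{1,\dist_{G-e}(u,i)/(g-1)\}.
\]
Take $Z\equiv1$, $\Theta_{uv}=0$, and $\Theta_{ij}=\xi_i-\xi_j$ on the other edges. All errors are at most $\pi/(g-1)=O(\sqrt\lambda/\log n)$.

After conjugation by $\operatorname{diag}(e^{\ii\xi})$, every measurement equals $1$ except $H_{uv}=-1$. For these real data, a unique rank-one solution must come from a sign vector. Every sign vector violates some edge, because $e$ lies on a cycle. The all-ones vector violates exactly one, and so does the vector obtained by flipping $v$. This contradicts uniqueness.
\end{proof}

\section{Proof of Theorem}

\subsection{Analytical Framework}

We use four tools.

\subsubsection*{Dual Certificates}

\begin{lemma}[Optimality Conditions]\label{lem:dual}
A feasible $X=YY^*$ is optimal if and only if some block-diagonal Hermitian $D$ satisfies $S:=D-C\succeq0$ and $SY=0$. If also $\dim\ker S\le d$, the relaxation is exact. For $d=1$ it then has growth $\nu$, provided that
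\begin{equation}\label{eq:form}
(f\hat x)^*S(f\hat x)\ge\nu\,\cE(f)\quad\text{for all }f\in\mathbb C^n,
\qquad \cE(f):=\sum_{\{i,j\}}w_{ij}\|f_i-f_j\|^2,
\end{equation}
where $f\hat x$ is the entrywise product.
\end{lemma}

\begin{proof}
The first statement is strong duality, since the primal and the dual are strictly feasible. Every feasible $X'$ satisfies $\Tr(CX)-\Tr(CX')=\Tr(SX')$. So every solution has its range in $\ker S$. If $\dim\ker S\le d$, we may take $Y$ with $d$ columns, and its blocks are unitary. Any solution is then $YMY^*$, and the diagonal constraints force $M=I_d$. Summing \eqref{eq:form} over the columns of a square root of $X'$ gives \eqref{eq:growth}.
\end{proof}

\subsubsection*{Angles with Prescribed Residuals}

\begin{lemma}[Potentials]\label{lem:pot}
Suppose $b_{ij}=b_{ji}\ge0$ and $\sum_{e\in\gamma}b_e\ge|\Theta(\gamma)|$ for every simple cycle $\gamma$. Then there is $\theta\in\mathbb R^n$ whose residuals $\phi_{ij}=\Theta_{ij}-\theta_i+\theta_j$ satisfy $|\phi_{ij}|\le b_{ij}$ on every edge.
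\end{lemma}

\begin{proof}
Give the arc $i\to j$ length $b_{ij}+\Theta_{ij}$. No directed cycle has negative length. Let $\theta_i$ be the shortest distance from $i$ to item $1$. Then $\theta_i\le b_{ij}+\Theta_{ij}+\theta_j$, that is, $\phi_{ij}\ge-b_{ij}$. Now use $\phi_{ji}=-\phi_{ij}$.
\end{proof}

\subsubsection*{Quadratic Forms on Paths and Cycles}

For $0<a<\pi$ and $f,g\in\mathbb C$, define
\[
q_a(f,g)=\frac{(|f|^2+|g|^2)\cos a-2\re(\bar fg)}{\sin a}.
\]
Comparing coefficients gives, for $a+b<\pi$, the identities
\begin{align}
q_a(f,g)+q_b(g,h)&=q_{a+b}(f,h)+\frac{\sin(a+b)}{\sin a\sin b}\left|g-\frac{f\sin b+h\sin a}{\sin(a+b)}\right|^2,\label{eq:series}\\
q_a(f,e^{\ii a}g)&=|f-g|^2\cot a+2\im(\bar fg).\label{eq:area}
\end{align}

\begin{lemma}[Cycle Inequality]\label{lem:cycle}
Let $\phi_1,\dots,\phi_m>0$ have sum at most $\kappa<\pi$, and let $f_0,\dots,f_m\in\mathbb C$ with $f_m=f_0$. Then
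\[
\sum_{l=1}^m q_{\phi_l}(f_{l-1},e^{\ii\phi_l}f_l)\ \ge\ \Bigl(1-\frac\kappa\pi\Bigr)\sum_{l=1}^m\frac{|f_{l-1}-f_l|^2}{\sin\phi_l}.
\]
\end{lemma}

\begin{proof}
Fix $0\le c<1-\kappa/\pi$ and put $\psi_l=\arg(e^{\ii\phi_l}-c)\in(0,\pi)$. Since
\[
\frac{d}{d\phi}\arg(e^{\ii\phi}-c)=\re\frac{e^{\ii\phi}}{e^{\ii\phi}-c}\le\frac1{1-c},
\]
we have $\Psi:=\sum_l\psi_l\le\kappa/(1-c)<\pi$. Also $\cot\psi_l=\cot\phi_l-c/\sin\phi_l$. Set $F_l=e^{\ii(\psi_1+\dots+\psi_l)}f_l$. By \eqref{eq:area} and repeated use of \eqref{eq:series},
\[
\sum_l\Bigl(q_{\phi_l}(f_{l-1},e^{\ii\phi_l}f_l)-c\,\frac{|f_{l-1}-f_l|^2}{\sin\phi_l}\Bigr)
=\sum_lq_{\psi_l}(F_{l-1},F_l)\ge q_\Psi(f_0,e^{\ii\Psi}f_0)=0 .
\]
Let $c$ increase to $1-\kappa/\pi$.
\end{proof}

\subsubsection*{Random Walk Estimates}

Here and in Section~\ref{sec:fixed}, scale the weights so that $w_{ij}=\mu_iP_{ij}$. Write $\Delta=P-I$, $\mu(f)=\sum_i\mu_if_i$ and $\osc f=\max f-\min f$. For a real antisymmetric edge function $a$, let $(\dv a)_i=\sum_jP_{ij}a_{ij}$.

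\begin{lemma}[Least Squares Error]\label{lem:walk}
The equation $\Delta\xi=\dv a$ is solvable, and $B$ is the maximum of $\osc\xi$ over all $a$ with $|a_{ij}|\le\varepsilon_{ij}$. With $\mu_*=\min_i\mu_i$,
\[
B\le\delta\min\Bigl\{4T,\ 3\sqrt{T\log(1/\mu_*)}\Bigr\},\qquad
\frac1{2\lambda}\le T\le\frac{\log(2/\sqrt{\mu_*})}{\lambda}.
\]
\end{lemma}

\begin{proof}
Antisymmetry gives $\mu(\dv a)=0$, so $\xi$ exists. Pairing the equation with the voltage of $I^{uv}$ gives $\xi_v-\xi_u=\sum_{\{i,j\}}I^{uv}_{ij}a_{ij}$. This proves the description of $B$.

Any two rows of $P_T$ are within $1/2$ in total variation, so $\osc P_Tf\le\frac12\osc f$. Applied to an eigenfunction, this gives $\lambda T\ge\log2$. The upper bound on $T$ holds because the total variation distance at time $t$ is at most $e^{-\lambda t}/(2\sqrt{\mu_*})$.

Put $m=\int_0^TP_t\dv a\,dt=P_T\xi-\xi$. The same contraction gives $\osc\xi\le4\max_u|m_u|$. As $|\dv a|\le\delta$, we obtain $B\le4T\delta$.

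For the other bound, fix $u$ and let $h_i=P_t(u,i)/\mu_i$. The entropy $\mu(h\log h)$ starts at $\log(1/\mu_u)$, stays nonnegative, and decreases at rate
\[
\mathcal I(t)=\sum_{\{i,j\}}w_{ij}(h_i-h_j)(\log h_i-\log h_j)\ge2\sum_{\{i,j\}}w_{ij}\frac{(h_i-h_j)^2}{h_i+h_j}.
\]
Moreover, $\sum_{\{i,j\}}w_{ij}(h_i+h_j)a_{ij}^2\le\delta^2$. By Cauchy--Schwarz,
\[
|(P_t\dv a)_u|=\Bigl|\sum_{\{i,j\}}w_{ij}(h_i-h_j)a_{ij}\Bigr|\le\delta\sqrt{\mathcal I(t)/2}.
\]
Integrating and applying Cauchy--Schwarz again gives $|m_u|\le\delta\sqrt{T\log(1/\mu_*)/2}$.
\end{proof}

\subsection{Exactness below Half a Turn}

Fix a lift $\Theta$ that attains $\kappa$.

\begin{theorem}[Edgewise Rounding]\label{thm:round}
If $\kappa\le\pi$, every feasible $X$ admits a unit-modulus $x$ satisfying \eqref{eq:dom}.
\end{theorem}

\begin{proof}
Write $X=YY^*$ with unit rows $Y_i$. Let $b_{ij}\in[0,\pi]$ be the great-circle distance between $Y_i$ and $H_{ij}Y_j$, so that $\cos b_{ij}=\re(\overline{H_{ij}}X_{ij})$. Multiplication by a phase is an isometry of the sphere. For a cycle $\gamma$ through $i$, the triangle inequality therefore gives
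\begin{equation}\label{eq:tri}
\sum_{e\in\gamma}b_e\ge\dist\bigl(Y_i,e^{\ii\Theta(\gamma)}Y_i\bigr)=|\Theta(\gamma)|.
\end{equation}
The equality uses $|\Theta(\gamma)|\le\pi$. Take $\theta$ from Lemma~\ref{lem:pot} and $x_i=e^{\ii\theta_i}$. The left side of \eqref{eq:dom} is $\cos\phi_{ij}\ge\cos b_{ij}$.
\end{proof}

The classical proof of the Perron--Frobenius theorem for symmetric matrices replaces a vector by its modulus. We keep the modulus and use Lemma~\ref{lem:pot} to choose new phases.

\begin{theorem}[Perron--Frobenius with Phases]\label{thm:PF}
Let $\kappa<\pi$ and let $D$ be real and diagonal. The largest eigenvalue of $C-D$ is simple. It has an eigenvector $y_i=|y_i|e^{\ii\theta_i}$ with no zero entry and with $|\Theta_{ij}-\theta_i+\theta_j|\le\kappa$ on every edge.
\end{theorem}

\begin{proof}
Let $y$ be any top eigenvector and let $\Omega=\{i:y_i\ne0\}$. Define
\[
b_{ij}=\begin{cases}
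\min\bigl\{\kappa,\ \dist(y_i/|y_i|,\,H_{ij}y_j/|y_j|)\bigr\}&\text{if }i,j\in\Omega,\\
\kappa/2&\text{if exactly one of $i,j$ is in }\Omega,\\
\kappa&\text{if }i,j\notin\Omega,
\end{cases}
\]
where $\dist$ is angular distance. A cycle that crosses the boundary of $\Omega$ does so at least twice, so its $b$-length is at least $\kappa$. The same bound holds for a cycle with an edge of $b$-length $\kappa$. Every other cycle lies in $\Omega$ and satisfies \eqref{eq:tri}. Hence Lemma~\ref{lem:pot} supplies $\theta$ with $|\phi_{ij}|\le b_{ij}$.

Put $y'_i=|y_i|e^{\ii\theta_i}$. On every edge,
\[
\re(\overline{y'_i}H_{ij}y'_j)=|y_i||y_j|\cos\phi_{ij}\ge\re(\overline{y_i}H_{ij}y_j).
\]
The moduli are unchanged, so $y'$ is also a top eigenvector.

If $\Omega$ is a proper subset, some $i\notin\Omega$ has an edge of positive weight into $\Omega$. The eigenvalue equation for $y'$ at $i$ gives
\[
0=\sum_{j\in\Omega}w_{ij}|y_j|e^{\ii\phi_{ij}}.
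\]
The right side has positive real part, because $|\phi_{ij}|\le\kappa/2<\pi/2$. This is a contradiction, so no top eigenvector has a zero entry. An eigenspace of dimension at least two would contain such a vector. The eigenvalue is therefore simple, and $y'$ has the stated form.
\end{proof}

\begin{theorem}[Quantitative Certificate]\label{thm:cert}
If $\kappa<\pi$, the relaxation is exact and has growth $1-\kappa/\pi$.
\end{theorem}

\begin{proof}
Take $S=D-C$ from Lemma~\ref{lem:dual}. Its kernel is the top eigenspace of $C-D$. By Theorem~\ref{thm:PF} the relaxation is exact, and $\hat x_i=e^{\ii\theta_i}$ with $|\phi_{ij}|\le\kappa$.

The equation $S\hat x=0$ reads $D_{ii}=\sum_jw_{ij}e^{\ii\phi_{ij}}$. Its imaginary part says that $J_{ij}=w_{ij}\sin\phi_{ij}$ is a circulation. Its real part gives
\[
(f\hat x)^*S(f\hat x)=\sum_{\{i,j\}:\ \phi_{ij}=0}w_{ij}|f_i-f_j|^2+\sum_{(i,j):\ \phi_{ij}>0}J_{ij}\,q_{\phi_{ij}}(f_i,e^{\ii\phi_{ij}}f_j).
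\]
Decompose $J$ into a nonnegative combination of simple directed cycles, each using only arcs with $\phi_{ij}>0$. Along such a cycle $\gamma$ the residuals sum to $\Theta(\gamma)\le\kappa$. Apply Lemma~\ref{lem:cycle} to each cycle and add the results. Since $J_{ij}/\sin\phi_{ij}=w_{ij}$, we obtain \eqref{eq:form} with $\nu=1-\kappa/\pi$.
\end{proof}

\subsection{Necessity of the Cycle Condition}

The \emph{phase} of an oriented path or cycle is the product of its measurements.

\begin{lemma}[Cancelling Paths]\label{lem:theta}
If $\kappa\ge\pi$, some items $u\ne v$ are joined by two or three internally disjoint paths whose phases $a_k$ satisfy $\sum_kc_ka_k=0$ with all $c_k>0$.
\end{lemma}

\begin{proof}
Suppose there are no such paths. Then no cycle has phase $-1$, so the phase of each cycle $\gamma$ has an argument $h(\gamma)\in(-\pi,\pi)$. The phases of any three internally disjoint paths from $u$ to $v$ lie in an open half circle. We can thus choose their arguments $\alpha_k$ with pairwise differences less than $\pi$. The cycle that goes out along path $k$ and back along path $l$ has $h=\alpha_k-\alpha_l$. Consequently, $h$ is additive whenever a path splits a cycle into two cycles.

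Fix a spanning tree and lift its measurements arbitrarily. Lift each remaining edge so that $\Theta=h$ on its fundamental cycle. We prove $\Theta(\gamma)=h(\gamma)$ for all cycles by induction on the number $m$ of non-tree edges in $\gamma$.

Let $m\ge2$. Deleting these edges breaks $\gamma$ into $m$ pieces. Take a shortest tree path that joins two different pieces. Its interior avoids $\gamma$, and it is not an edge of $\gamma$. It splits $\gamma$ into two cycles, each with fewer than $m$ non-tree edges. Both $\Theta$ and $h$ are additive under this splitting, which completes the induction. Hence $\kappa<\pi$.
\end{proof}

\begin{theorem}[Failure of Exactness]\label{thm:nec}
If $\kappa\ge\pi$, then for some weights the relaxation has a solution of rank two.
\end{theorem}

\begin{proof}
Take the paths of Lemma~\ref{lem:theta}. If path $k$ is $u=i_0,\dots,i_m=v$, put $\beta=\pi/(2m)$ and give its edges weight $c_k/\sin\beta$. For $f\in\mathbb C^n$, let $F_l=H_{i_0i_1}\cdots H_{i_{l-1}i_l}f_{i_l}$. By \eqref{eq:series},
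\[
Q_k(f):=c_k\sum_{l=1}^mq_\beta(F_{l-1},F_l)\ \ge\ c_k\,q_{\pi/2}(f_u,a_kf_v)=-2\re(c_ka_k\overline{f_u}f_v).
\]
Equality holds when $F_l=f_u\cos l\beta+a_kf_v\sin l\beta$ for all $l$. Summing over $k$ gives $\sum_kQ_k\ge0$.

Attach the remaining items one at a time, each by a single edge of weight one. Add the term $|f_i-H_{ij}f_j|^2$ for each such edge, and give all other edges weight zero. The total is a nonnegative form $f^*(D-C)f$ with $D$ real and diagonal. By the equality case, each pair $(f_u,f_v)$ extends to a null vector. The extensions of $(1,0)$ and $(0,1)$ are the columns of a matrix $Y$ whose rows have norm one. By Lemma~\ref{lem:dual}, $YY^*$ is optimal.
\end{proof}

\subsection{Hardness above Half a Turn}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
For $\kappa\le\pi$, Theorem~\ref{thm:round} shows that it suffices to solve \eqref{eq:SDP}. For hardness we reduce from unweighted Max-Cut \cite{GJS} on a graph with $N$ vertices and edge set $E_0$. We may assume that $N$ is large. Put $M=N^{k+4}$.

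\medskip
\noindent\textbf{Step 1: The instance.}
There is one root item, whose phase we fix at $1$. Each vertex $u$ contributes four items with phases $a_u,b_u,a'_u,b'_u$, so $n=4N+1$. Consider
\begin{align*}
\Phi={}&M^3\sum_u\bigl(\im a_u-\im b_u+\re(\overline{a_u}b_u)\bigr)-\sum_um_u\re a_u\\
&+M\sum_u\re\bigl(\overline{a'_u}(a_u+2)+\overline{b'_u}(b_u+2)\bigr)+\sum_{uv\in E_0,\ u<v}\re(\overline{a'_u}b'_v).
\end{align*}
The numbers $m_u\in M^{-1}\mathbb Z$ are chosen in Step 3 and satisfy $m_u=O(M)$. Then $2M\Phi=x^*Cx$ for a matrix $C$ of Gaussian integers of polynomial magnitude.

Edges that avoid the root have angle zero. The edges from $a_u$, $b_u$, $a'_u$, $b'_u$ to the root have angles $\arg(\ii M^3-m_u)$, $-\pi/2$, $0$, $0$. A simple cycle visits the root at most once, so its angle sum is zero or a difference of two such angles. Hence $\kappa\le\pi+O(M^{-2})\le\pi+n^{-k}$.

\medskip
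\noindent\textbf{Step 2: Two states per vertex.}
For unit complex numbers $a,b$,
\[
\im a-\im b+\re(\bar ab)=\tfrac32-\tfrac12|a-b-\ii|^2 .
\]
The maximizers are $(\omega_s,\overline{\omega_s})$, where $\omega_s=(s\sqrt3+\ii)/2$ and $s=\pm1$. The map $(a,b)\mapsto a-b$ is a local diffeomorphism at both. By compactness, the deficit is at least $ct^2$ at distance $t$ from the nearer maximizer.

Move $(a_u,b_u)$ to the nearer maximizer, and call its sign $s_u$. This changes $\Phi$ by at least $cM^3t^2-O(Mt)\ge-O(1/M)$. Next, put $\beta_s=\arg(\omega_s+2)$, and move $a'_u$ to $e^{\ii\beta_{s_u}}$ and $b'_u$ to $e^{-\ii\beta_{s_u}}$. Such a move, of length $t$, changes $\Phi$ by at least $Mt^2/2-Nt\ge-N^2/(2M)$. Up to an error $O(N^3/M)$, the maximum of $\Phi$ is therefore the maximum over $s\in\{\pm1\}^N$ of
\begin{equation}\label{eq:reduced}
\tfrac32NM^3+\sum_u\Bigl(2M|\omega_{s_u}+2|-\tfrac{\sqrt3}2m_us_u\Bigr)+\sum_{uv\in E_0}\cos(\beta_{s_u}+\beta_{s_v}).
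\end{equation}

\noindent\textbf{Step 3: Reading off the cut.}
For $s,t\in\{\pm1\}$, write
\[
\cos(\beta_s+\beta_t)=k_0+k_1(s+t)-k_2st,\qquad |\omega_s+2|=k_3+k_4s .
\]
We have $0<\beta_{1}<\beta_{-1}<\pi/4$. Strict concavity of the cosine on $[0,\pi/2]$ gives
\[
4k_2=2\cos(\beta_1+\beta_{-1})-\cos2\beta_1-\cos2\beta_{-1}>0 .
\]
Choose $m_u$ within $1/M$ of $\frac2{\sqrt3}(2k_4M+k_1\deg u)$. The terms of \eqref{eq:reduced} that are linear in $s$ then total $O(N/M)$. Thus
\[
\max\Phi=\tfrac32NM^3+2k_3NM+(k_0-k_2)|E_0|+2k_2\operatorname{MaxCut}(E_0)+O(N^3/M).
\]
The $k_j$ are fixed algebraic numbers. So knowing $2M\max\Phi$ to within $1$ determines the maximum cut.
\end{proof}

\subsection{Exactness for Fixed Weights}\label{sec:fixed}

Replacing $H_{ij}$ by $Z_i^*H_{ij}Z_j$, we may assume that $Z_i=I_d$. Write $H_{ij}=I_d+W_{ij}$. Then $\|W_{ij}\|=\varepsilon_{ij}$ and $W_{ij}+W_{ij}^*=-W_{ij}W_{ij}^*$.

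Let $X=YY^*$ be any solution, of any rank, with block rows $Y_i$. Write the diagonal blocks in Lemma~\ref{lem:dual} as $D_i=\mu_i(I_d-V_i)$. The equation $SY=0$ gives
\begin{equation}\label{eq:EL}
\Delta Y_i=-V_iY_i-\sum_jP_{ij}W_{ij}Y_j,\qquad
V_i=\tfrac12\sum_jP_{ij}(Y_i-H_{ij}Y_j)(Y_i-H_{ij}Y_j)^* .
\end{equation}
The second formula follows on multiplying by $Y_i^*$ and taking Hermitian parts. Define
\[
\tilde Y_i=Y_i-\mu(Y),\qquad U_i=\tfrac12\|\tilde Y_i\|^2,\qquad R=\max_i\|\tilde Y_i\|,\qquad g_i=\tfrac12\sum_jP_{ij}\|Y_i-Y_j\|^2 .
\]
The radius $R$ is a continuous function of $X$. Since $\|W_{ij}Y_j\|=\varepsilon_{ij}$,
\begin{equation}\label{eq:Vg}
\Tr V_i\le2g_i+\delta^2,\qquad g_i\le2\Tr V_i+\delta^2 .
\end{equation}
The next inequality controls both the radius and the dual certificate. Its point is that the first-order noise enters as a divergence.

\begin{lemma}[Subharmonicity]\label{lem:sub}
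If $R\le1/8$, there is an antisymmetric $a$ with $|a_{ij}|\le R\varepsilon_{ij}$ such that
\begin{equation}\label{eq:sub}
\Delta U+\dv a\ge\tfrac12g-\delta^2 .
\end{equation}
\end{lemma}

\begin{proof}
Let $\langle A,A'\rangle=\re\Tr(A^*A')$ and $t_{ij}=\langle\tilde Y_i,W_{ij}Y_j\rangle$. Expanding $U_j-U_i$ and using \eqref{eq:EL} gives
\[
\Delta U_i=g_i-\langle\tilde Y_i,V_iY_i\rangle-\sum_jP_{ij}t_{ij}.
\]
As $V_i\succeq0$, the middle term has absolute value at most $R\Tr V_i\le g_i/4+\delta^2/8$. Put $a_{ij}=(t_{ij}-t_{ji})/2$, so that $|a_{ij}|\le R\varepsilon_{ij}$. With $W=W_{ij}$, the symmetric part satisfies
\[
t_{ij}+t_{ji}=\langle\tilde Y_i,(W+W^*)Y_j\rangle+\langle Y_j-Y_i,W^*Y_i\rangle+\langle\tilde Y_i,W^*(Y_i-Y_j)\rangle .
\]
Its absolute value is at most $R\varepsilon_{ij}^2+(1+R)\varepsilon_{ij}\|Y_i-Y_j\|$. Hence
\[
\tfrac12\sum_jP_{ij}|t_{ij}+t_{ji}|\le\tfrac1{16}\delta^2+\tfrac9{16}\delta\sqrt{2g_i}\le\tfrac14g_i+\tfrac34\delta^2 .
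\]
Combining the two estimates proves \eqref{eq:sub}.
\end{proof}

\begin{theorem}[Improvement of the Radius]\label{thm:radius}
If $R\le1/8$, then $R\le3\rho$.
\end{theorem}

\begin{proof}
The objective equals $d-\mu(\Tr V)$. Comparison with the ground truth gives $\mu(\Tr V)\le\delta^2/2$. Thus $\mu(g)\le2\delta^2$ by \eqref{eq:Vg}. The Poincar\'e inequality and Lemma~\ref{lem:walk} yield
\[
\mu(U)\le\frac{\mu(g)}{2\lambda}\le2T\delta^2 .
\]
Solve $\Delta\xi=\dv a$. By Lemma~\ref{lem:walk}, $\osc\xi\le RB$. Since $\Delta(U+\xi)\ge-\delta^2$, integration against $P_t$ over $[0,T]$ gives
\[
U\le P_TU+RB+T\delta^2\le\mu(U)+\tfrac14\max U+RB+T\delta^2 .
\]
As $\max U=R^2/2$, we get $\frac38R^2\le RB+3T\delta^2$. Therefore $R\le\frac83B+\delta\sqrt{8T}\le3\rho$.
\end{proof}

\begin{theorem}[Dual Certification]\label{thm:small}
Let $\rho\le1/40$. If some solution has $R\le1/8$, the relaxation is exact. For $d=1$ it has growth $1/8$.
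\end{theorem}

\begin{proof}
Take $f\in(\mathbb C^d)^n$ with $\mu(f)=0$, and put
\[
A=\sum_i\mu_i\|f_i\|^2g_i,\qquad A_0=\delta^2\sum_i\mu_i\|f_i\|^2 .
\]
The Poincar\'e inequality gives $A_0\le\delta^2\cE(f)/\lambda\le2\rho^2\cE(f)$.

\medskip
\noindent\textbf{Step 1: A weighted energy bound.}
Multiply \eqref{eq:sub} by $\mu_i\|f_i\|^2$ and sum over $i$. The edge function $\tau_{ij}=U_j-U_i+a_{ij}$ is antisymmetric and satisfies $|\tau_{ij}|\le R(\|Y_i-Y_j\|+\varepsilon_{ij})$. Therefore
\begin{align*}
\tfrac12A-A_0&\le\tfrac12\sum_{i,j}w_{ij}\bigl(\|f_i\|^2-\|f_j\|^2\bigr)\tau_{ij}
\le\sum_{i,j}w_{ij}\|f_i\|\,\|f_i-f_j\|\,|\tau_{ij}|\\
&\le R\sqrt{2\cE(f)}\,\bigl(\sqrt{2A}+\sqrt{A_0}\bigr)
\le\tfrac14A+\tfrac12A_0+5R^2\cE(f).
\end{align*}
By Theorem~\ref{thm:radius}, $A\le6A_0+20R^2\cE(f)\le192\rho^2\cE(f)$.

\medskip
\noindent\textbf{Step 2: The kernel.}
Using $\|y-z\|^2\ge\frac12\|y\|^2-\|z\|^2$ and \eqref{eq:Vg},
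\begin{align*}
f^*Sf&=\tfrac12\sum_{i,j}w_{ij}\|f_i-H_{ij}f_j\|^2-\sum_i\mu_if_i^*V_if_i\\
&\ge\tfrac12\cE(f)-\tfrac12A_0-(2A+A_0)\ge\bigl(\tfrac12-387\rho^2\bigr)\cE(f)\ge\tfrac14\cE(f).
\end{align*}
So $S$ is positive definite on a subspace of codimension $d$. Lemma~\ref{lem:dual} gives exactness.

\medskip
\noindent\textbf{Step 3: Growth.}
Let $d=1$ and $Y=\hat x$. Since $R<1$, we have $\mu(\hat x)\ne0$. Given $h\in\mathbb C^n$, subtract a constant from it so that $f=h\hat x$ has mean zero. This changes neither $f^*Sf$ nor $\cE(h)$. From $|h_i-h_j|\le|f_i-f_j|+|f_i||\hat x_i-\hat x_j|$ we get
\[
\sqrt{\cE(h)}\le\sqrt{\cE(f)}+\sqrt A\le\sqrt{2\cE(f)}.
\]
Step 2 now gives \eqref{eq:form} with $\nu=1/8$.
\end{proof}

\subsection{Final Verification of the Main Results}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Theorem~\ref{thm:PF} gives (a)$\Rightarrow$(c), Lemma~\ref{lem:dual} gives (c)$\Rightarrow$(b), and Theorem~\ref{thm:nec} gives (b)$\Rightarrow$(a). The remaining assertions are Theorems~\ref{thm:round}, \ref{thm:PF} and \ref{thm:cert}.
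\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
Keep the normalization $Z_i=I_d$. For $i<j$ and $s\in[0,1]$, obtain $H_{ij}(s)$ by multiplying the eigenvalue arguments of $H_{ij}$, taken in $(-\pi,\pi]$, by $s$. Set $H_{ji}(s)=H_{ij}(s)^*$. No error increases, so $\rho\le1/40$ along the whole path.

Let $\Sigma$ be the set of $s$ for which some solution has $R\le1/8$. It contains $0$. The feasible set is compact and limits of solutions are solutions, so $\Sigma$ is closed. For $s\in\Sigma$, Theorems~\ref{thm:radius} and \ref{thm:small} show that the solution is unique and has $R\le3/40$. If parameters outside $\Sigma$ converged to $s$, their solutions would have a limit point with $R\ge1/8$, contradicting uniqueness. So $\Sigma$ is also open in $[0,1]$, and $1\in\Sigma$.

Exactness and growth follow from Theorem~\ref{thm:small}. The error bound is $\|Y_iY_j^*-I_d\|=\|Y_i-Y_j\|\le2R\le6\rho$. On an unweighted graph $\mu_*\ge n^{-2}$. Lemma~\ref{lem:walk} then gives $1/4\le T\le\log(2n)/\lambda$ and the stated bound on $\rho$, which imply \eqref{eq:gapcond}.
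\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rank}]
(i) Every cycle has $|\Theta(\gamma)|\le n\alpha$. Unless it is a directed cycle of length $n-1$ or $n$, it has $|\Theta(\gamma)|\le(n-2)\alpha$. Apply Theorem~\ref{thm:main}.

(ii) By Theorem~\ref{thm:fixed}, the points $\hat x_i$ have arguments $\pi r_i/(n-1)+e_i$ with $|e_i-e_j|\le2\arcsin(3\rho)\le2\pi\rho$. They leave an outer gap of length at least $\pi-2\pi\rho$. Every other gap is at most $\pi/(n-1)+2\pi\rho$, which is smaller. The procedure therefore sorts these arguments, and the claim follows.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:local}]
In both cases the relaxation has growth $\nu$ with $(p-1)\nu>2$. Conjugate so that $\hat x=\mathbf 1$. Let $X=YY^*$ and $S_Y=\operatorname{diag}(\re(CX)_{ii})-C$. Second-order criticality gives $\Tr(\dot Y^*S_Y\dot Y)\ge0$ whenever $\re(\dot Y_iY_i^*)=0$ for all $i$.

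For each $l\le p$, let $\dot Y_i$ be the $l$th row of $I_p-Y_i^*Y_i$. The products $\dot Y_i\dot Y_j^*$ sum over $l$ to $p-2+|X_{ij}|^2$. Adding the $p$ inequalities gives
\[
(p-1)\bigl(\mathbf 1^*C\mathbf 1-\Tr(CX)\bigr)\le\sum_{i,j}\re(C_{ij})(1-|X_{ij}|^2)\le2\sum_{i,j}w_{ij}(1-\re X_{ij}).
\]
By \eqref{eq:growth}, the last sum must vanish. Connectivity gives $X=\mathbf 1\mathbf 1^*$.
\end{proof}

\section{Conclusion}

Half a turn around a cycle is the threshold for three properties of angular synchronization: exactness of the SDP for all weights, the Perron--Frobenius property, and polynomial-time solvability unless $\mathrm P=\mathrm{NP}$. On an unweighted graph, the SDP tolerates adversarial errors of order $\sqrt\lambda/\log n$, and this order is optimal in general. These guarantees cover sparse schedules, unequal weights, win/loss records and outliers.

The results are worst-case statements. They do not use the cancellation that permits very large independent noise in \cite{ZB,Rao}, and they do not analyze the generalized power method. We also leave two questions open. Is there a weight-independent criterion like Theorem~\ref{thm:main} for noncommutative groups? Can the term $\delta\sqrt T$ be removed from the hypothesis of Theorem~\ref{thm:fixed}? A positive answer to the second would make the relaxation exact whenever linear least squares is accurate in the worst case.

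\end{document}
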